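\documentclass[12pt]{amsart}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Prob}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\ee}{\mathsf e}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\Fb}{\overline F}

\title[Dependent censoring and expert forecasts]{Tail Estimation under Dependent Censoring with Expert Forecasts as a Shadow Variable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The standard estimators of a tail index from right-censored insurance claims rest on the independence of claim size and censoring. We show that expert forecasts of unknown calibration can take the place of this assumption. We require that forecasts are stored for closed as well as open claims, that they increase stochastically with the final claim size, and that given this size they are independent of whether the claim is closed. If closed claims of all sizes occur and large forecasts point to large claims, the index of a continuous regularly varying distribution is identified, even under a bounded violation of the conditional independence. For Hall-type tails we build a finite-sample confidence region from the ranks of the forecasts. Suppose further that the closed claims have a density bounded below by a power. The region then shrinks at a polynomial rate for a Gaussian-copula expert with any positive correlation, and also when the forecast is an unknown strictly increasing function of the claim times an independent error with an arbitrary law. For errors with power-bounded tails, overestimation being lighter-tailed than the claims, we determine the minimax rate, exactly outside two critical cases and up to logarithms in them. One estimator, which needs only a bound on the parameters, attains it within a factor $\log^2n$. If both error tails are light enough, it is the rate of the censored Hill estimator under independent censoring.
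\end{abstract}
\maketitle

\textbf{Keywords:} dependent censoring, expert information, regular variation, shadow variable, minimax rate.

\section{Introduction}

Two sources of information are usually combined in order to reduce variance. Sometimes there is a stronger reason: each source is biased in a way that only the other can expose. This paper describes such a situation in extreme value statistics.

In liability insurance, many of the largest claims are still open when the tail has to be estimated \cite{abt}. The amounts paid so far are treated as right-censored observations, and a well-developed theory applies if the censoring is independent of the claim size, see e.g.\ \cite{bgdf,efg,br}. This independence is doubtful, since the payments on an open claim and its final size are driven by the same injury and the same lawsuit. It also cannot be checked from the payments \cite{tsiatis}. Stupfler \cite{stupfler} analysed what becomes of the usual estimators when the dependence follows an extreme value copula. If the dependence is left unspecified, the tail index is not identified.

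The insurer also holds its experts' forecasts of the final amounts, the \emph{ultimates}. Bladt, Albrecher and Beirlant \cite{bab} asked how these can be combined with the censored data when nothing is known about their quality. Under independent censoring they proposed a weighted average of the censored Hill estimator and an expert's index, which reduces the variance if the expert is right and is inconsistent otherwise. Parametric and product-limit methods in the same spirit are given in \cite{ab,bf}, and their consistency again depends on the expert.

We give the expert a different role. The closed claims show which forecasts a claim of a given size tends to receive. The forecasts of all claims then show how many claims of that size there must be. This argument needs neither a model for the dependence between claim and censoring nor a calibrated expert. It needs the forecasts to be kept after closure, to increase stochastically with the claim size, and to have the same conditional law for open and closed claims of equal final size. We call these requirements Assumption (A).

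We first show that the tail index is identified if closed claims of all sizes occur and large forecasts point to large claims. This remains true under a bounded violation of (A), and in that model the condition on the forecasts is sharp. For the Hall class we then construct a confidence region which is valid for every expert satisfying (A). If closed claims thin out at most polynomially, it shrinks at a polynomial rate even for some very poor experts. Our main result is the minimax rate when the multiplicative errors of the expert, after an unknown monotone recalibration, have tails bounded by powers $\gamma_+$ (overestimation) and $\gamma_-$ (underestimation). Let $\alpha<\gamma_+$ and $\nu$ be the first- and second-order indices of the claims, and let $\alpha_c$ be the index in a Pareto lower bound for the density of the closed claims. The rate is $n^{-r}$, up to logarithms in two critical cases, where
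\begin{equation}\label{rate}
r=\frac{\nu_*}{\alpha_c+\kappa\nu_*},\qquad \nu_*=\min\{\nu,\gamma_+-\alpha\},\qquad \kappa=\max\Big\{2,\frac{\alpha_c+\gamma_-}{\alpha+\gamma_-}\Big\}.
\end{equation}

The conditional independence in (A) is borrowed from the literature on nonignorable missing data, where the ultimate would be called a \emph{shadow variable} \cite{dh,mt}. Identification there usually rests on a completeness condition, or for a mean on the solvability of an integral equation \cite{lmt}. Ying \cite{ying} uses proxies to handle dependent censoring. Closest to our point of view are Chen, Simchi-Levi and Xiong \cite{csx}, who treat machine predictions as shadow variables without completeness and obtain sharp bounds for the mean of a discrete outcome. The transfer of regular variation between a variable and its product with an independent factor is studied in \cite{breiman,jmrs}, and identification of a bounded tail through a measurement kernel in \cite{qi}. We are not aware of earlier identification results or rates for a censored tail index based on a shadow variable.

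Section \ref{deriv} derives the method for the exact Pareto distribution, and Section \ref{shadow} deals with identification. Section \ref{evt} contains the confidence region, the rates and a quantile estimator. Section \ref{example} gives an example in which payments and ultimates agree on a wrong answer, and Section \ref{concl} concludes. The proofs are in the appendices.

\section{Derivation and properties}\label{deriv}

Let $X>1$ be the final size of a claim, $L\ge1$ its censoring variable and $U\in\mathbb R$ its ultimate, for instance the forecast made at the end of the first development year. We observe $n\ge3$ independent copies of
\[
(Z,\ee,U),\qquad Z=\min\{X,L\},\quad \ee=1\{X\le L\}.
\]
The variables $X$ and $L$ may be dependent. The log-claim $Y=\log X$ has a continuous law $F$ with tail $\Fb$, and we put $q_u=\Prob(U>u)$.

\medskip\noindent\textbf{Assumption (A).} \emph{There is a Markov kernel $K$ such that $K(Y,\cdot)$ is the conditional law of $U$ given $(Y,\ee)$, and for every $u$ the function $k_u(y)=K(y,(u,\infty))$ is nondecreasing in $y>0$.}
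\medskip

For example, (A) holds for every joint law of $(X,L)$ if $U=g(Y+\eta)$, where $g$ is nondecreasing and $\eta$ is independent of $(Y,\ee)$. In general the error law may change with the claim size.

For a function $k:(0,\infty)\to[0,1]$ and $a>0$ define
\[
\theta(k,a)=\int_0^\infty k(y)\,ae^{-ay}\dd y,\qquad \theta_u(a)=\theta(k_u,a).
\]
If $k$ is nondecreasing, then $y\mapsto k(y+)$ is the distribution function of a variable $T\in[0,\infty]$, and
\begin{equation}\label{T}
\int k\dd F=\E\,\Fb(T),\qquad \theta(k,a)=\E\,e^{-aT}.
\end{equation}
We write $T_u$ for the variable that belongs to $k_u$.

Suppose first that $\Prob(X>x)=x^{-\alpha}$. Then $q_u=\theta_u(\alpha)$. The left side is estimated from all claims by $\hat q_u=n^{-1}\sum_i1\{U_i>u\}$. The function $\theta_u$ can be estimated from the closed claims alone. Denote them by $X_{(1)}<\dots<X_{(N)}$, with ultimates $U_{(i)}$, and put $X_{(N+1)}=\infty$. Let $\hat k_u(y)=1\{U_{(i)}>u\}$ if $X_{(i)}\le e^y<X_{(i+1)}$, and $\hat k_u(y)=0$ if $e^y<X_{(1)}$. This suggests solving
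\begin{equation}\label{esteq}
\hat q_u=\theta(\hat k_u,a)=\sum_{i=1}^N1\{U_{(i)}>u\}\big(X_{(i)}^{-a}-X_{(i+1)}^{-a}\big)
\end{equation}
for $a$. Each closed claim is weighted by the Pareto mass of the spacing that follows it, as in the ordered-data estimator of \cite{ls}. The probability of closure therefore never has to be estimated.

To quantify the error in \eqref{esteq} we use a multiscale band in the spirit of \cite{dumbgen}. For a bounded interval $I\subset(0,\infty)$, let $\Delta(I)$ be the length of its longest open subinterval without a closed log-claim. Fix $\omega\in[1/n,1)$ and put
\[
\lambda=\log(4n^3/\omega),\qquad \varrho(v,\Delta)=\sqrt{2\lambda\Delta v}+3\lambda\Delta .
\]
Let $\mathcal K_u$ be the set of nondecreasing $k:(0,\infty)\to[0,1]$ such that
\[
\Big|\int_I(\hat k_u-k)\Big|\le\varrho\Big(\int_Ik(1-k),\,\Delta(I)\Big)\quad\text{for all bounded intervals }I.
\]

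\begin{proposition}\label{band}
Assume (A). With probability at least $1-\omega$, we have $k_u\in\mathcal K_u$ and $|\hat q_u-q_u|\le\varrho(q_u,1/n)$ for all $u\in\mathbb R$.
\end{proposition}
\begin{proof} See Appendix \ref{appband}. \end{proof}

\begin{remark}
The ultimates have to be paired with the individual claims. Take $U=X$, with $X$ Pareto and $\Prob(\ee=1\mid X=x)\to0$. Let $X'=X$ on closed claims and $X'=X^2$ on open ones, and let $U'$ be the increasing transform of $X'$ that has the law of $U$. Then (A) still holds, and neither the law of $(Z,\ee)$ nor that of the ultimate has changed, but $X'$ has index $\alpha/2$. So these two laws do not determine $\alpha$, even when both are known.
\end{remark}

\section{The ultimates seen as a shadow variable}\label{shadow}

Assumption (A) will rarely hold exactly, so we study identification in a larger model. Let $\mathcal M$ consist of the laws of $(X,L,U)$ with the following properties. The distribution of $X$ is continuous and has a regularly varying tail, with index $\alpha>0$. The closed claims have support $[1,\infty)$. For each $u$, the function $k_u(y)=\Prob(U>u\mid Y=y,\ee=1)$ has a nondecreasing version. Finally, for some unknown $\Gamma\in[1,\infty)$ and all $u$,
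\begin{equation}\label{Gamma}
\Gamma^{-1}k_u(Y)\le\Prob(U>u\mid Y)\le\Gamma k_u(Y)\quad\text{a.s.}
\end{equation}
Under (A) one can take $\Gamma=1$. For $q_u>0$ put $\mu(u)=\E[X^{-1}\mid U>u]$. We call the expert \emph{revealing} if $\inf_u\mu(u)=0$, that is, if along some sequence of thresholds the claims with $U>u$ tend to infinity in probability.

\begin{theorem}\label{ident}
Consider a law in $\mathcal M$ with tail index $\alpha$.
\begin{itemize}
\item[(a)] If the expert is revealing, then every law in $\mathcal M$ with the same distribution of $(Z,\ee,U)$ has tail index $\alpha$.
\item[(b)] Suppose that the expert is not revealing, that $\Prob(\ee=1\mid X=x)=O(x^{-\zeta})$ for some $\zeta>0$, and that $Z=1$ on open claims. Then some law in $\mathcal M$ with the same distribution of $(Z,\ee,U)$ has a different tail index.
\end{itemize}
\end{theorem}
\begin{proof} See Appendix \ref{appident}. \end{proof}

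Thus, when large claims are rarely closed and the partial payments give no help, the condition is necessary and sufficient.

\begin{remark}\label{digits}
Completeness is not needed. An expert who reports only the order of magnitude, $U=\lfloor\log_{10}X\rfloor$, is revealing, although he leaves the distribution of the open claims within each decade undetermined.
\end{remark}

\section{Extreme Value Theory}\label{evt}

We return to (A) and turn to rates. Fix a bound $B\ge2$. The parameters $C,\alpha,\nu,\alpha_c,\gamma_+,\gamma_-$ below all lie in $[1/B,B]$. Let $\mathcal H(C,\alpha,\nu)$ be the following version of the Hall class \cite{hall}: it consists of the laws $F$ on $(0,\infty)$ that have a density bounded by $B$ and satisfy
\begin{equation}\tag{H}
|\Fb(y)-Ce^{-\alpha y}|\le Be^{-(\alpha+\nu)y},\qquad y\ge0 .
\end{equation}
We say that (H) holds if $F\in\mathcal H(C,\alpha,\nu)$.

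Define $\mathcal C_n(\nu)$ as the set of $(C',a)\in[1/B,B]^2$ for which there is an $F'\in\mathcal H(C',a,\nu)$ with the following property: for every $u$, some $k\in\mathcal K_u$ satisfies
\begin{equation}\label{region}
\Big|\hat q_u-\int k\dd F'\Big|\le\varrho\Big(\int k\dd F',\frac1n\Big).
\end{equation}
This region depends on the ultimates only through their ranks. Proposition \ref{band} immediately gives its coverage.

\begin{corollary}\label{cover}
Under (A) and (H), $(C,\alpha)\in\mathcal C_n(\nu)$ with probability at least $1-\omega$, for every $n\ge3$.
\end{corollary}

No condition on the accuracy of the expert appears here. A poor expert produces a wide region, so the quality of the expert is measured by the data.

The regions decrease in $\nu$, which allows a choice of $\nu$ in the manner of Lepski \cite{lepski}. Let $\hat\nu$ be the largest number in $[1/B,B]$ of the form $1/B+i/n$, $i\in\mathbb Z$, for which the region is nonempty. The \emph{combined estimator} $(\hat C,\hat\alpha)$ is any point of $\mathcal C_n(\hat\nu)$, and is $(1,1)$ if all regions are empty. It depends only on $B$ and $\omega$. For point estimation we take $\omega=1/n$.

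For the region to shrink we need closed claims of every size:
\begin{equation}\tag{C}
\Prob(Y\in\mathrm dy,\ \ee=1)\ge B^{-1}e^{-\alpha_cy}\dd y,\qquad y>0 .
\end{equation}
Necessarily $\alpha_c\ge\alpha$. For Pareto claims under independent Pareto censoring with index $\alpha_2$, one has $\alpha_c=\alpha+\alpha_2$. We do not require the probability of closure to be smooth or regularly varying.

\begin{theorem}\label{general}
Assume (A), (H) and (C). There are numbers $\delta_n$, depending only on $B$ and the underlying law, such that with probability at least $1-\omega-1/n$ we have $|a-\alpha|\le\delta_n$ for $a=\hat\alpha$ and for all $(C',a)\in\mathcal C_n(1/B)$, and such that:
\begin{itemize}
\item[(a)] $\delta_n\to0$ if the expert is revealing;
\item[(b)] $\delta_n=O(n^{-c})$ for some $c>0$ if $U$ has a continuous distribution and $\mu(u)=O(q_u^\gamma)$ for some $\gamma>0$;
\item[(c)] $\delta_n=O(n^{-c})$ for some $c>0$ if $U=g(Y+\eta)$, where $g$ is strictly increasing and $\eta$ is any real random variable independent of $(Y,\ee)$.
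\end{itemize}
\end{theorem}
\begin{proof} See Appendix \ref{appgeneral}. \end{proof}

\begin{remark}
Part (b) covers a Gaussian copula with any correlation $\rho\in(0,1)$, although claim and ultimate are then asymptotically independent. Indeed, let $U$ and the normal score $V$ of $X$ be standard normal, with tail $\overline\Phi$. For $u>0$ we have $\Prob(V\le\rho u/2\mid U>u)\le\overline\Phi(\rho u/2)$, while $X^{-1}=O(\overline\Phi(\rho u/2)^{1/\alpha})$ on $\{V>\rho u/2\}$. Moreover $\overline\Phi(\rho u/2)=O(q_u^{\rho^2/5})$. Part (c) puts no condition on the moments or the characteristic function of $\eta$. It applies even if almost all of the largest ultimates belong to ordinary claims.
\end{remark}

To obtain sharp rates we grade the experts by the tails of their errors. We assume that $\gamma_+\ge\alpha+1/B$, and that for every level $t\ge0$ there is an unknown threshold $u(t)$ with
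\begin{equation}\tag{E}
k_{u(t)}(y)\le Be^{-\gamma_+(t-y)}\quad(y\le t),\qquad 1-k_{u(t)}(y)\le Be^{-\gamma_-(y-t)}\quad(y\ge t).
\end{equation}
These bounds hold if $U$ is a strictly increasing function of $XA$, where the error factor satisfies $\Prob(A>s\mid X)\le Bs^{-\gamma_+}$ and $\Prob(A\le1/s\mid X)\le Bs^{-\gamma_-}$ for $s\ge1$. The law of $A$ may depend on $X$.

\begin{theorem}\label{main}
Let $r$ be given by \eqref{rate}.
\begin{itemize}
\item[(i)] Assume (A), (H), (C) and (E). There are $c$ and $n_0$, depending only on $B$, such that for $n\ge n_0$, with probability at least $1-\omega-1/n$,
\[
|a-\alpha|\le c\,n^{-r}\log^2n,\qquad|\log(C'/C)|\le c\,n^{-r}\log^3n
\]
for $(C',a)=(\hat C,\hat\alpha)$ and for all $(C',a)\in\mathcal C_n(\nu)$.
\end{itemize}
Now fix $\alpha_0,\nu,\gamma_->0$ and $\alpha_c,\gamma_+>\alpha_0$, let $B$ be large enough, and evaluate $r$ at $\alpha_0$. Let $\mathcal P_n$ be the set of laws that satisfy (A), (H), (C) and (E) with these constants, some $C$, and $|\alpha-\alpha_0|\le1/\log n$.
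\begin{itemize}
\item[(ii)] There is a $c>0$ such that, for large $n$, every estimator $\tilde\alpha$ based on $(Z_i,\ee_i,U_i)_{i\le n}$ satisfies
\[
\sup_{\mathcal P_n}\Prob(|\tilde\alpha-\alpha|\ge c\,n^{-r})\ge1/3 .
\]
\item[(iii)] If $\gamma_+\ne\alpha_0+\nu$ and $\gamma_-\ne\alpha_c-2\alpha_0$, there is an estimator, depending on the fixed constants, with $\tilde\alpha-\alpha=O_\Prob(n^{-r})$ uniformly over $\mathcal P_n$.
\end{itemize}
\end{theorem}
\begin{proof} See Appendices \ref{appupper} and \ref{applower}. \end{proof}

\begin{corollary}[Replacing independence]\label{replace}
Assume (A), (H), (C) and (E), with $\gamma_+\ge\alpha+\nu$ and $\gamma_-\ge\alpha_c-2\alpha$. Then, for $\omega=1/n$,
\[
\hat\alpha-\alpha=O_\Prob\big(n^{-\nu/(2\nu+\alpha_c)}\log^2n\big).
\]
\end{corollary}

Apart from the logarithm, this is the rate of the censored Hill estimator with an optimal sample fraction under independent Pareto censoring, cf.\ \cite{efg} and \cite[Sec.~4]{bab}. Lognormal errors of any variance qualify when $B$ is large enough, and so does the expert of Remark \ref{digits}.

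\begin{remark}\label{phases}
The two kinds of error act differently. Overestimation mixes small claims into the large ultimates and acts as a second-order term of index $\gamma_+-\alpha$. If $\gamma_+<\alpha$, the bounds in (E) no longer guarantee identification, see the end of Appendix \ref{applower}. Underestimation hides claims at sizes where too few are closed to check the expert. It affects the exponent only if $\alpha_c>2\alpha$, which under independent censoring means that more than half of the largest observations are censored.
\end{remark}

\subsection*{Quantile estimation}
Let $Q$ be the quantile function of $X$. In Weissman's construction \cite{weissman} the extrapolation starts from an empirical quantile. Its Kaplan--Meier version cannot be used under dependent censoring, but $\hat C$ supplies the missing scale. Put $\hat Q(1-p)=(\hat C/p)^{1/\hat\alpha}$. By (H), $\log Q(1-p)=\alpha^{-1}\log(C/p)+O(p^{\nu/\alpha})$. Hence, under the assumptions and on the event of Theorem \ref{main}(i),
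\[
\Big|\log\frac{\hat Q(1-p)}{Q(1-p)}\Big|\le c\,\big(n^{-r}\log^2n\,\log(n/p)+p^{\nu/\alpha}\big)\qquad\text{for all }p\in(0,1),
\]
where $c$ depends only on $B$.

\section{An illustration}\label{example}

Let $\log Z$ be exponential with rate $5$, and let a claim be open with probability $0.6$, independently of $Z$. Let the final size of an open claim be $Z$ times an independent Pareto factor of index $1$. Then
\[
\Prob(X>x)=\tfrac34x^{-1}+\tfrac14x^{-5},
\]
so that $\alpha=1$, $\nu=4$ and $\alpha_c=5$. The pair $(Z,\ee)$ has exactly the law produced by Pareto claims of index $2$ under independent Pareto censoring of index $3$. No diagnostic based on the payments can detect a problem, and the censored Hill estimator of $\alpha$ converges to $2$.

Let the expert report $U=\exp((Y+\eta)/2)$, with independent normal $\eta$. By Breiman's lemma \cite{breiman} the ultimates also have index $2$. The two sources thus confirm each other, and the combination in \cite{bab} converges to $2$. Even if it is given the true index as expert value, its limit with unit penalization is $(1/5+0.6)^{-1}=1.25$. All these values suggest a finite mean, whereas $\E X=\infty$.

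For large enough $B$, the estimator $\hat\alpha$ converges to $1$ at the rate $n^{-4/13}\log^2n$. For errors with $\gamma_+\ge5$ and $\gamma_-=1$, Theorem \ref{main} gives the exponent $4/17$. For $\gamma_+=2$ and $\gamma_-\ge3$ it gives $1/7$. If $\eta$ is Cauchy, the rate is still polynomial by Theorem \ref{general}(c).

\section{Conclusion}\label{concl}

Under Assumption (A), and with enough closed claims and a Hall-type tail, a rough and miscalibrated expert can replace independent censoring in tail estimation. Formula \eqref{rate} states what each kind of error costs. The practical consequence is that the ultimate of a claim should be kept when the claim is closed, and not overwritten by the final payment.

Some limitations remain. Assumption (A) needs a justification from the way forecasts are produced. Identification survives a bounded violation of it, but our rates use it exactly. The lower bound is a worst case in which the payments on open claims are uninformative. The exponents in Theorem \ref{general} are not optimized, and we do not know how much of the logarithmic factor in Theorem \ref{main}(i) is necessary. Finally, the constants of the band are conservative, and we have not studied the method numerically.

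\appendix

\section{Proof of Proposition \ref{band}}\label{appband}

Let $V_1,\dots,V_m$ be independent, with $m\le n$, and let $w_i\in[0,1]$. Put $p_i(u)=\Prob(V_i>u)$ and $v(u)=\sum_iw_ip_i(u)(1-p_i(u))$. We claim that with probability at least $1-4ne^{-\lambda}$,
\begin{equation}\label{bern}
\Big|\sum_iw_i\big(1\{V_i>u\}-p_i(u)\big)\Big|\le\sqrt{2\lambda(v(u)+1)}+\lambda+1\quad\text{for all }u.
\end{equation}
Cut the line at the quantiles of levels $1,\dots,m-1$ of the measure $\sum_i\Prob(V_i\in\cdot)$. The open and closed upper half-lines at these points, together with $\mathbb R$ and $\emptyset$, are at most $2n$ sets. Every $(u,\infty)$ lies between two of them whose difference has mass at most $1$. For each set, Bernstein's inequality bounds the deviation by $\sqrt{2\lambda v}+\lambda$, except with probability $2e^{-\lambda}$. Passing from $(u,\infty)$ to either of the two enclosing sets changes the mean and $v$ by at most $1$. This proves \eqref{bern}.

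Since $\lambda\ge4$, the choice $V_i=U_i$, $w_i=1$ gives the bound for $\hat q_u$.

Next, condition on all $(Y_i,\ee_i)$. By (A) the ultimates are then independent, with laws $K(Y_i,\cdot)$. Apply \eqref{bern} to each of the at most $n(n-1)/2$ runs of consecutive spacings between closed log-claims, with weights equal to the spacings divided by the largest one in the run. An interval $I$ consists of such a run, possibly empty, and at most two end pieces of length at most $\Delta=\Delta(I)$. On the run, replace $k_u$ on each spacing by its value at the left end. By monotonicity, this changes the integrals of $k_u$ and of $k_u(1-k_u)$ by at most $\Delta$. With $V=\int_Ik_u(1-k_u)$ we obtain
\[
\Big|\int_I(\hat k_u-k_u)\Big|\le\sqrt{2\lambda\Delta(V+2\Delta)}+(\lambda+1)\Delta+3\Delta\le\varrho(V,\Delta).
\]
We have used \eqref{bern} at most $n^2$ times, so the total failure probability is at most $4n^3e^{-\lambda}=\omega$. \qed

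\section{Proof of Theorem \ref{ident}}\label{appident}

(a) Let $F'$ be the law of $Y$ under a second element of $\mathcal M$ with the same observations. The two monotone versions of $k_u$ agree on a dense set, so they define the same $T_u$. By \eqref{T} and \eqref{Gamma}, both $\E\Fb(T_u)/q_u$ and $\E\Fb{}'(T_u)/q_u$ are bounded away from $0$ and $\infty$. For fixed $y$,
\[
\Prob(T_u\le y)\,\Prob(y<Y\le y+1)\le\Gamma\,\Prob(Y\le y+1,U>u)\le\Gamma e^{y+1}\mu(u)q_u .
\]
So along a sequence with $\mu(u)\to0$ we have $\Prob(T_u\le y)=o(q_u)$ for every $y$. If the indices differ, one tail is negligible with respect to the other, say $\Fb{}'=o(\Fb)$. For any $\epsilon>0$ and large $y$,
\[
\E\Fb{}'(T_u)\le\Prob(T_u\le y)+\epsilon\,\E\Fb(T_u).
\]
Hence $\E\Fb{}'(T_u)=o(q_u)$, a contradiction. The case $\Fb=o(\Fb{}')$ is the same with the tails exchanged.

(b) Since $\inf\mu>0$, there are $y_1,c>0$ with $\Prob(Y\le y_1\mid U>u)\ge c$ whenever $q_u>0$. Therefore
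\begin{equation}\label{tight}
cq_u\le\Gamma k_u(y_1)\quad\text{for all }u.
\end{equation}
Let $\pi(y)=\Prob(\ee=1\mid Y=y)$, and choose $y_2>y_1$ with $\pi\le1/(2\Gamma)$ on $(y_2,\infty)$. There, \eqref{Gamma} shows that $\Prob(U>u\mid Y=y,\ee=0)$ lies between $k_u(y)/(2\Gamma)$ and $2\Gamma k_u(y)$.

Keep the size of each open claim with $Y>y_2$ with probability $e^{-\zeta(Y-y_2)/2}$. Otherwise move it, replacing $Y$ by an independent draw from $F$ conditioned on $(y_1,y_2]$. As $Z=1$ on open claims, $(Z,\ee,U)$ is unchanged. Above $y_2$ the new law is
\[
\big[\pi(y)+(1-\pi(y))e^{-\zeta(y-y_2)/2}\big]F(\mathrm dy),
\]
so by Karamata's theorem the new claim size has index $\alpha+\zeta/2$.

It remains to check \eqref{Gamma} with a larger constant. Below $y_1$ nothing has changed. Above $y_2$ the new conditional probability of $\{U>u\}$ is a mixture of those for open and closed claims. On $(y_1,y_2]$ it is a mixture, with fixed positive weights, of the old one and $\Prob(U>u\mid\text{moved})$. The latter is at most $q_u/\Prob(\text{moved})$, and by \eqref{tight} this is at most a constant times $k_u(y)$. \qed

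\section{Proof of Theorem \ref{general}}\label{appgeneral}

Unless stated otherwise, the constants in $\lesssim$ and $\asymp$ and the positive constants $c$ depend only on $B$, and $n$ is large. By (H) we have $\Fb(y)\asymp e^{-\alpha y}$, and consequently $\E[e^{-\nu Y};Y>y]\asymp e^{-(\alpha+\nu)y}$. Evaluating at $T_u$ and taking expectations gives, for $q_u>0$,
\begin{equation}\label{bu}
\theta_u(\alpha)\asymp q_u,\qquad b_u:=\frac{\theta_u(\alpha+\nu)}{\theta_u(\alpha)}\asymp\E[X^{-\nu}\mid U>u]\le\mu(u)^{\min\{\nu,1\}}.
\end{equation}

\subsection*{The width of the band}
Put $I_j=(j,j+1]$ and $\varepsilon_j=\lambda^2e^{\alpha_cj}/n$. Fill $I_j$ from the left with as many cells of length $\ell_j=2Be^{\alpha_c(j+1)}n^{-1}\log n$ as fit. By (C), a cell contains no closed log-claim with probability at most $n^{-2}$, and there are at most $\sum_j1/\ell_j\le n$ cells. If none is empty, then $\Delta(I_j)\le2\ell_j$, and so $\lambda\Delta(I_j)\lesssim\varepsilon_j$ for all $j$. From now on we work on the intersection of this event with that of Proposition \ref{band}. It has probability at least $1-\omega-1/n$, and on it $(\hat C,\hat\alpha)\in\mathcal C_n(1/B)$.

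We use the elementary implication
\begin{equation}\label{elem}
0\le x\le\varrho(v,\Delta)+\varrho(v+x,\Delta)\quad\Longrightarrow\quad x\lesssim\sqrt{\lambda\Delta v}+\lambda\Delta .
\end{equation}
Let $k\in\mathcal K_u$ and define
\[
v_j=\min\Big\{\sup_{I_j}k_u,\ \sup_{I_j}(1-k_u)\Big\},\qquad R_j=\sup_{I\subset I_j}\Big|\int_I(k-k_u)\Big|,
\]
where $I$ ranges over intervals. The integrals of $k_u(1-k_u)$ and $k(1-k)$ over $I_j$ are at most $v_j$ and $v_j+R_j$. Both $k$ and $k_u$ lie in $\mathcal K_u$, so \eqref{elem} yields
\begin{equation}\label{Rj}
R_j\lesssim\sqrt{\varepsilon_jv_j}+\varepsilon_j .
\end{equation}
By the second mean value theorem, $I_j$ contributes at most $ae^{-aj}R_j$ to $|\theta(k,a)-\theta_u(a)|$. For an integer $J\ge1$ and $y>J+1$, monotonicity shows that both $1-k(y)$ and $1-k_u(y)$ are at most $1-k_u(J)+R_J$. Hence, for $0<a\le2B$,
\begin{equation}\label{S}
|\theta(k,a)-\theta_u(a)|\lesssim S_u(a,J):=\sum_{j=0}^Je^{-aj}\big(\sqrt{\varepsilon_jv_j}+\varepsilon_j\big)+e^{-aJ}\big(1-k_u(J)\big).
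\end{equation}

\subsection*{The basic inequality}
\begin{lemma}\label{basic}
Let $(C',a)\in\mathcal C_n(\nu)$, $\delta=a-\alpha$ and $q_u>0$. Put
\[
\varphi_u=\log\frac{\theta_u(a)}{\theta_u(\alpha)},\qquad s_u=\frac1{q_u}\Big(\inf_JS_u(a,J)+\sqrt{\lambda q_u/n}+\lambda/n\Big).
\]
Then
\begin{equation}\label{convex}
\frac{\min\{|\delta|,\nu\}}{\nu}\log\frac1{b_u}\le|\varphi_u|\le\frac{|\delta|}{\alpha}\log\frac1{\theta_u(\alpha)} .
\end{equation}
If $b_u+s_u$ is below a constant that depends only on $B$, then
\begin{equation}\label{master}
|\log(C'/C)+\varphi_u|\lesssim b_u+s_u,
\end{equation}
and consequently
\begin{equation}\label{local}
\min\{|\delta|,\nu\}\lesssim1/\log(1/b_u).
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{T}, $\log\theta_u$ is convex and nonincreasing, which gives the first inequality in \eqref{convex}. By Lyapunov's inequality $\theta_u(a)^{1/a}$ is nondecreasing in $a$. So $\theta_u(a)$ lies between $\theta_u(\alpha)$ and $\theta_u(\alpha)^{a/\alpha}$, which gives the second.

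Take $F'$ and $k$ from \eqref{region}, and put $q'=\int k\dd F'$. By \eqref{elem}, $|q'-q_u|\lesssim\sqrt{\lambda q_u/n}+\lambda/n$. By (H) and \eqref{T},
\[
|q_u-C\theta_u(\alpha)|\le B\theta_u(\alpha+\nu),\qquad|q'-C'\theta(k,a)|\le B\theta(k,a+\nu).
\]
Apply \eqref{S} at $a$ and at $a+\nu$, noting that $S_u$ decreases in its first argument. We also have $\theta_u(a+\nu)\le b_u\max\{\theta_u(\alpha),\theta_u(a)\}$, by monotonicity if $a\ge\alpha$ and by log-convexity if $a<\alpha$. Dividing by $\theta_u(\alpha)\asymp q_u$ gives
\[
|C'e^{\varphi_u}-C|\lesssim b_u\max\{1,e^{\varphi_u}\}+s_u .
\]
For small $b_u+s_u$ this implies first $e^{\varphi_u}\lesssim1$ and then \eqref{master}. In particular $|\varphi_u|\lesssim1$, and \eqref{local} follows from \eqref{convex}.
\end{proof}

Let $J_0=\lfloor(\log n)/(2\alpha_c)\rfloor$. Then $\varepsilon_j\le\lambda^2n^{-1/2}$ for $j\le J_0$, and $\lambda\asymp\log n$. Since $a\ge1/B$, the choice $J=J_0$ shows that for some $c_0>0$, depending only on $B$,
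\begin{equation}\label{crude}
s_u\lesssim n^{-c_0}/q_u .
\end{equation}
For the rest of this appendix we take $\nu=1/B$, and constants may depend on the underlying law.

\subsection*{Part (a)}
By \eqref{bu} we can fix $u$ with $b_u$ arbitrarily small. Then $s_u\to0$ by \eqref{crude}, and \eqref{local} proves the claim.

\subsection*{Part (b)}
Choose $u_i$ with $q_{u_i}=n^{-c_i}$, where $0<c_1<c_2=c_0/2$. By \eqref{bu} and \eqref{crude}, $b_{u_i}+s_{u_i}$ is polynomially small for $i=1,2$. By \eqref{local}, $|\delta|<\nu$. Then \eqref{convex} gives $|\varphi_{u_2}|\ge c_3|\delta|\log n$, where $c_3>0$ does not depend on $c_1$, and $|\varphi_{u_1}|\le(2c_1/\alpha)|\delta|\log n$. Take $c_1\le\alpha c_3/4$. Subtracting the two instances of \eqref{master} gives
\[
\tfrac12c_3|\delta|\log n\le|\varphi_{u_2}-\varphi_{u_1}|\lesssim n^{-c}.
\]

\subsection*{Part (c)}
For $u=g(w)$ we have $k_u(y)=\Prob(\eta>w-y)$. Let $(C',a)$ be in the region, take $F'$ and $k$ from \eqref{region}, and put $h=n^{-1/10}$. By \eqref{Rj}, the integral of $k-k_u$ over any interval of length $h$ in $(0,J_0+1]$ is at most $h^2$ in absolute value. Both functions are monotone, so
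\[
k_u(y-h)-h\le k(y)\le k_u(y+h)+h,\qquad h<y\le J_0 .
\]
The density of $F'$ is bounded, and hence $\int|k-k_u|\dd F'\lesssim h+\Fb{}'(J_0)\lesssim n^{-c}$. Put $D=\Fb-\Fb{}'$, which vanishes on $(-\infty,0]$. The same $F'$ serves for all $u$, so the bound on $|q'-q_u|$ gives
\[
\sup_w|\E D(w-\eta)|=\sup_w\Big|\int k_{g(w)}\dd(F-F')\Big|\lesssim n^{-c}.
\]
The function $w\mapsto\E D(w-\eta)$ has bounded $L^1$ norm, so its squared $L^2$ norm is $\lesssim n^{-c}$. The characteristic function of $\eta$ has modulus at least $1/2$ on some interval $[-\xi_0,\xi_0]$, with $0<\xi_0\le1$. By Plancherel's theorem, the Fourier transform of $D$ satisfies $\int_{-\xi_0}^{\xi_0}|\hat D|^2\lesssim n^{-c}$. It is Lipschitz with constant $\int y|D(y)|\dd y\lesssim1$, and therefore $|\hat D|\lesssim n^{-c/3}$ on $[-\xi_0,\xi_0]$.

Let $a_0=\min\{\alpha,a\}$. For $\operatorname{Re}s<a_0$, (H) gives
\[
G(s):=(\alpha-s)(a-s)\int_0^\infty e^{sy}D(y)\dd y=C(a-s)-C'(\alpha-s)+(\alpha-s)(a-s)R(s),
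\]
where $R$ is analytic for $\operatorname{Re}s<a_0+1/B$, and $|R|\lesssim1$ for $\operatorname{Re}s\le a_0+1/(2B)$. The right side continues $G$, and $|G(a_0)|\ge|\delta|/B$.

The function $s\mapsto G(a_0s)$ is analytic and $\lesssim1$ on the fixed rectangle $0\le\operatorname{Re}s\le1+1/(2B^2)$, $|\operatorname{Im}s|\le1$. On the boundary segment $i[-\xi_0/B,\xi_0/B]$ it is $\lesssim n^{-c/3}$. By the two-constants theorem \cite[Sec.~4.3]{ransford}, an analytic function that is bounded by $M$, and by $m\le M$ on a boundary arc, is bounded by $m^\vartheta M^{1-\vartheta}$ at a point from which the arc has harmonic measure $\vartheta$. At $s=1$ this gives $|\delta|\lesssim n^{-c\vartheta/3}$, with a fixed $\vartheta>0$. \qed

\section{Proof of Theorem \ref{main}(i) and (iii)}\label{appupper}

\subsection*{One level}
Let $u=u(t)$. By (E), $\Prob(T_u<t-s)\lesssim e^{-\gamma_+s}$ and $\Prob(T_u>t+s)\lesssim e^{-\gamma_-s}$ for $s\ge0$. So for $1/B\le a\le\alpha+1/(2B)$, the function $a\mapsto\E e^{-a(T_u-t)}$ is $\asymp1$ and has a bounded derivative. For such $a$,
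\begin{equation}\label{lin}
q_u\asymp e^{-\alpha t},\qquad|\varphi_u+\delta t|\le c_*|\delta|,
\end{equation}
where $c_*$ depends only on $B$. Since $T_u\ge0$, we also have
\begin{equation}\label{bias}
b_u\lesssim e^{-\nu t}\Big(1+\int_0^te^{(\alpha+\nu-\gamma_+)s}\dd s\Big)\lesssim(1+t)e^{-\nu_*t}.
\end{equation}

\subsection*{Part (i)}
We work on the event of Appendix \ref{appgeneral} and take $(C',a)\in\mathcal C_n(\nu)$. At the level $t=c_0(\log n)/(2\alpha)$, both $b_u$ and $s_u$ are polynomially small, by \eqref{crude}, \eqref{lin} and \eqref{bias}. Hence \eqref{local} gives $|\delta|\lesssim1/\log n$. In particular \eqref{lin} applies to $a$, and $S_u(a,J)\asymp S_u(\alpha,J)$ for $J\lesssim\log n$.

Now put $\tilde n=n/\lambda^2$ and
\[
t=\frac{\log\tilde n}{\alpha_c+\kappa\nu_*},\qquad m=\tilde ne^{-\alpha_ct},\qquad s=\frac{\log m}{\alpha_c+\gamma_-},\qquad J=\lfloor t+s\rfloor .
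\]
Then $e^{-\nu_*t}=m^{-1/\kappa}=\tilde n^{-r}$ and $\varepsilon_j=e^{\alpha_c(j-t)}/m$. We bound the terms of $e^{\alpha t}S_u(\alpha,J)$ for $u=u(t)$.

For $j\le t$ we have $v_j\lesssim e^{-\gamma_+(t-j)}$. These terms sum to at most a constant times
\[
m^{-1/2}\sum_{j\le t}e^{-(\alpha_c+\gamma_+-2\alpha)(t-j)/2}+(t+1)/m\lesssim m^{-1/2}.
\]
For $t<j\le J$, both $v_j$ and $\varepsilon_j$ are $\lesssim e^{-\gamma_-(j-t)}$. The $j$th term is therefore
\begin{equation}\label{geom}
\lesssim m^{-1/2}e^{(\alpha_c-2\alpha-\gamma_-)(j-t)/2}.
\end{equation}
This bound moves geometrically from $m^{-1/2}$ at $j=t$ to $m^{-(\alpha+\gamma_-)/(\alpha_c+\gamma_-)}$ at $j=t+s$. The last term of $e^{\alpha t}S_u$ is $\lesssim e^{-(\alpha+\gamma_-)s}$, which equals the latter value. Finally $\lambda/(nq_u)\lesssim1/m$. Together with \eqref{bias} and $r<1/2$, this gives
\[
b_u+s_u\lesssim\tilde n^{-r}\log n\lesssim n^{-r}\log^2n .
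\]

The same bound holds at the level $t+h$, where $h=2c_*+1$, since $m$ only changes by a constant factor. By \eqref{lin} and \eqref{master},
\begin{equation}\label{two}
|\delta|\le|\varphi_{u(t)}-\varphi_{u(t+h)}|\lesssim n^{-r}\log^2n .
\end{equation}
Using \eqref{master} and \eqref{lin} once more gives $|\log(C'/C)|\lesssim n^{-r}\log^3n$.

For the estimator, let $\nu'$ be the largest grid point not exceeding $\nu$. On our event $\mathcal C_n(\nu')$ contains $(C,\alpha)$, so $\hat\nu\ge\nu'$ and $(\hat C,\hat\alpha)\in\mathcal C_n(\nu')$. The bounds above apply with $\nu'$ in place of $\nu$, and this changes $r$ by $O(1/n)$.

\subsection*{Part (iii)}
Define $t,m,s,J$ as above, with $\tilde n=n$ and $\alpha=\alpha_0$, and now put $\varepsilon_j=e^{\alpha_cj}/n$. At levels $\lesssim\log n$, replacing $\alpha_0$ by any $a$ with $|a-\alpha_0|\le1/\log n$ changes the bounds only by constant factors. Outside the two critical cases, the factor $1+t$ in \eqref{bias} can be dropped, and the sum of \eqref{geom} is of the order of its largest term. With constants that depend on the fixed parameters, we thus have
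\begin{equation}\label{nolog}
b_u+e^{\alpha t}S_u(\alpha,J)\lesssim n^{-r}
\end{equation}
for thresholds that satisfy (E) at the level $t$ or $t+h$, for any constant $h$.

We find such thresholds from the first $n'=\lfloor n/2\rfloor$ observations. For $t'\in\{t,t+h\}$, let $\hat u(t')$ be the $\lceil n'e^{-\alpha_0t'}\rceil$th largest ultimate. Since $ne^{-\alpha_0t}\ge m\to\infty$, \eqref{lin} and Chebyshev's inequality show that $u(t'-c)<\hat u(t')\le u(t'+c)$ with probability tending to one, where $c$ depends only on $B$. By monotonicity in $u$, the threshold $\hat u(t')$ then satisfies (E) at the level $t'$, with a larger constant that does not depend on $h$. Let $c_*$ be the resulting constant in \eqref{lin}, take $h=2c_*+1$, and condition on the two thresholds.

For either of them, compute $\hat q_u$ and $\hat k_u$ from the remaining observations. We claim that
\begin{equation}\label{moment}
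\E\sup_{I\subset I_j}\Big|\int_I(\hat k_u-k_u)\Big|\lesssim\sqrt{\varepsilon_jv_j}+\varepsilon_j .
\end{equation}
For $z\in[j,j+1]$, let $\ell(z)$ be the distance to the next closed log-claim or to $j+1$, whichever comes first. By (C), $\E\ell(z)\lesssim\varepsilon_j$. The part of $I_j$ before its first closed log-claim contributes at most $\ell(j)$. On the rest, replacing $k_u$ by its value at the preceding closed log-claim costs at most $\int_{I_j}\ell(z)\,\Prob(T_u\in\mathrm dz)$. Given the closed claims, what remains is a linearly interpolated sum of independent centred variables, with total variance at most $2v_j\int_{I_j}\ell(z)\dd z$. Doob's inequality gives \eqref{moment}.

Let $\tilde k_u$ equal $\hat k_u$ on $(0,J+1]$ and $1$ beyond. As in \eqref{S}, it follows from \eqref{nolog} and \eqref{moment} that
\[
\E\sup_{|a-\alpha_0|\le1/\log n}|\theta(\tilde k_u,a)-\theta_u(a)|\lesssim e^{-\alpha t}n^{-r}.
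\]
The same bound holds for $\E|\hat q_u-C\theta_u(\alpha)|\le\sqrt{2q_u/n}+B\theta_u(\alpha+\nu)$. Let $(\tilde C,\tilde\alpha)$ minimize the sum of $|\hat q_u-C'\theta(\tilde k_u,a)|$ over the two thresholds, subject to $C'\in[1/B,B]$ and $|a-\alpha_0|\le1/\log n$. Comparison with the value at $(C,\alpha)$ shows that
\[
\frac{\tilde C\theta_u(\tilde\alpha)}{C\theta_u(\alpha)}=1+O_\Prob(n^{-r})
\]
at both thresholds, uniformly over $\mathcal P_n$. The first inequality in \eqref{two} completes the proof. \qed

\section{Proof of Theorem \ref{main}(ii)}\label{applower}

As in Hall and Welsh \cite{hw}, we bend a Pareto tail at a high level. The additional task is to adjust the expert so that the distribution of the ultimates does not change at all. Write $\alpha=\alpha_0$ and
\[
t=\frac{\log n}{\alpha_c+\kappa\nu_*},\qquad\delta=c_1e^{-\nu_*t}=c_1n^{-r},\qquad\text{so that}\quad n\delta^\kappa e^{-\alpha_ct}=c_1^\kappa .
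\]
Here $c_1\in(0,1)$ is small. Constants depend on $\alpha,\nu,\alpha_c,\gamma_\pm$, but not on $c_1$ or $B$, and $n$ is large.

We let the log-claims range over $(-2,\infty)$. Shifting them by $2$ restores our convention and only affects how large $B$ must be. Kernels describe $W=\log U\in[-\infty,\infty)$. We write $FK$ for the mixture $\int K(y,\cdot)F(\mathrm dy)$, and $H^2(P,P')=\int(\sqrt{\mathrm dP}-\sqrt{\mathrm dP'})^2$.

Let $\eta$ have the density $p(z)=p(0)e^{-\gamma_+z}$ for $z\ge0$ and $p(z)=p(0)e^{\gamma_-z}$ for $z\le0$. For $y\ge0$ let $K(y)$ be the law of $y+\eta$, and put
\[
\Fb_0(y)=e^{-\alpha y},\qquad\Fb_1(y)=e^{-\alpha y-\delta(y-t)_+}.
\]

\subsection*{Step 1: hiding the bend}
We construct a stochastically nondecreasing kernel $K_1$ on $[0,\infty)$ that satisfies the bounds in (E) with constant $1$, equals $K$ on $[0,t]$, and has
\begin{equation}\label{step1}
F_1K_1=F_0K,\qquad\int_0^\infty e^{-\alpha_cy}H^2(K(y),K_1(y))\dd y\lesssim\delta^\kappa e^{-\alpha_ct}.
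\end{equation}
Put $\ell=0$ if $\kappa=2$, and $\ell=(\kappa/\alpha_c)\log(1/\delta)$ if $\kappa>2$. Define
\[
\Fb_*(y)=e^{-\alpha y-\delta\min\{(y-t)_+,\ell\}},\qquad\sigma(y)=y+(\delta/\alpha)(y-t-\ell)_+ .
\]
Then $\Fb_1=\Fb_*\circ\sigma$. We will find $K_*$ with $F_*K_*=F_0K$ and set $K_1(y)=K_*(\sigma(y))$, which gives the identity in \eqref{step1}. The kernel $K_*$ will satisfy (E) with the threshold $t'$ at the level $t'$. Since $\sigma$ expands distances, $K_1$ then satisfies (E) with the threshold $\sigma(t')$.

\emph{The case $\kappa=2$.} Here $F_*=F_0$, and we take $K_*=K$. As $\sqrt p$ has a square-integrable derivative, $H^2(K(y),K_1(y))\lesssim\delta^2(y-t)_+^2$. This gives \eqref{step1}.

\emph{The case $\kappa=(\alpha_c+\gamma_-)/(\alpha+\gamma_-)>2$.} We compensate for the lighter tail by removing the expert's worst underestimates. The function $D=\Fb_0-\Fb_*$ satisfies $0\le D(y)\le\delta\min\{(y-t)_+,\ell\}e^{-\alpha y}$. Put
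\[
A(w)=e^{-\gamma_-w}\,\E D(w-\eta)=\int D(y)e^{-\gamma_-y}\big[e^{-\gamma_-(w-y)}p(w-y)\big]\dd y .
\]
The bracket is nonincreasing in $w$ and at most $p(0)$. So $A$ is positive, continuous and nonincreasing, and $A\lesssim\delta e^{-(\alpha+\gamma_-)t}$. For $w\ge t$ we have
\[
\E D(w-\eta)\le\delta e^{-\alpha w}\,\E\big[e^{\alpha\eta}(\min\{w-t,\ell\}+|\eta|)\big],
\]
and the expectation is finite because $\gamma_+>\alpha$. Define $\tau(w)$ by
\[
\frac{p(0)}{\gamma_-}\int_{\tau(w)}^\infty e^{-\gamma_-y}F_*(\mathrm dy)=A(w).
\]
Since $\delta\ell\to0$, the density of $F_*$ is $\asymp e^{-\alpha y}$, and the left side is $\asymp e^{-(\alpha+\gamma_-)\tau(w)}$. Hence $\tau$ is well defined, continuous and nondecreasing. With $\bar w=\max\{w,t\}$, the two bounds on $A$ give
\begin{equation}\label{tau}
e^{-(\alpha+\gamma_-)(\tau(w)-\bar w)}\lesssim\delta\,(1+\min\{\bar w-t,\ell\}).
\end{equation}
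The right side tends to zero uniformly in $w$, so $\tau(w)>\bar w$. Now set
\[
K_*(y,(-\infty,w])=\Prob(y+\eta\le w)\,1\{y\le\tau(w)\}.
\]
This is the law of $\max\{y+\eta,\inf\{w:\tau(w)\ge y\}\}$. It is stochastically nondecreasing in $y$ and equals $K(y)$ for $y\le t$. The probability of exceeding $w$ is unchanged for $y\le w$ and is not decreased for $y>w$, so (E) is preserved.

For $y>\tau(w)$ we have $\Prob(y+\eta\le w)=p(0)e^{\gamma_-(w-y)}/\gamma_-$. Therefore
\[
F_*K_*(-\infty,w]=F_*K(-\infty,w]-\E D(w-\eta)=F_0K(-\infty,w].
\]
Bounding $H^2$ by twice the total variation distance gives $H^2(K(y),K_*(y))\le2\Prob(\tau(y+\eta)<y)$. By \eqref{tau},
\begin{align*}
\int_0^\infty e^{-\alpha_cy}\,\Prob(\tau(y+\eta)<y)\dd y&\lesssim\int_{\mathbb R}e^{\gamma_-w}e^{-(\alpha_c+\gamma_-)\tau(w)}\dd w\\
&\lesssim\delta^\kappa\int_{\mathbb R}e^{\gamma_-w-(\alpha_c+\gamma_-)\bar w}(1+\bar w-t)^\kappa\dd w\lesssim\delta^\kappa e^{-\alpha_ct}.
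\end{align*}
On $[0,t+\ell]$ we have $K_1=K_*$. Beyond $t+\ell$ we use $H^2\le2$ and $e^{-\alpha_c\ell}=\delta^\kappa$. This proves \eqref{step1}.

\subsection*{Step 2: entering the Hall class}
Let
\[
G(y)=e^{\delta t-(\alpha+\delta)y}-\Fb_1(y)=e^{-\alpha y}\big(e^{\delta(t-y)_+}-1\big)\le2\delta(t-y)_+e^{-\alpha y},\qquad y\ge0 .
\]
If $\nu_*=\nu$, then $G(y)\lesssim e^{-(\alpha+\delta+\nu)y}$, because $\delta\le e^{-\nu t}$ and $\delta t\to0$. So $F_1$ satisfies (H) with index $\alpha+\delta$, and we put $M=0$.

If $\nu_*=\gamma_+-\alpha<\nu$, let $M=-\mathrm dG$. This is a positive measure on $[0,t]$, and $F_1+M$ has an exactly exponential tail with rate $\alpha+\delta$. Moreover
\[
\int e^{\gamma_+y}M(\mathrm dy)\lesssim\delta t+\delta\int_0^t(t-y)e^{\nu_*y}\dd y\lesssim c_1 .
\]

In both cases $\int e^{\gamma_+y}M(\mathrm dy)\le1$ for small $c_1$. Let $d\le1$ be the mass of $M$, let $N_0$ be the point mass at $-\infty$, and put $N_1=MK+(1-d)N_0$. Since $p(z-y)\le e^{\gamma_+y}p(z)$ for $y\ge0$, the law $N_1$ is stochastically smaller than $K(0)=K_1(0)$. We define two models by the following table, in which all laws of $Y$ are to be divided by $4$.
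\[
\begin{array}{l|ccc}
 &(-2,-1)&[-1,0)&[0,\infty)\\\hline
\text{Model 0, law of }Y&\text{density }1&\text{density }2&F_0\\
\text{Model 0, kernel}&N_0&N_1&K\\\hline
\text{Model 1, law of }Y&\text{density }2-d&\text{density }1&F_1+M\\
\text{Model 1, kernel}&N_0&N_1&K_1
\end{array}
\]
Thus overestimates of small claims in Model 0 imitate the additional claims $M$ of Model 1. Both kernels are stochastically nondecreasing. The bounds in (E) extend to $y<0$ by monotonicity, and to levels in $[-2,0)$ by using the threshold of level $0$, at the cost of a bounded factor. Both laws of $Y$ have bounded densities and satisfy (H), with indices $\alpha$ and $\alpha+\delta$. As $MK_1=MK$, we have
\[
(2-d)N_0+N_1+F_1K_1+MK_1=N_0+2N_1+F_0K .
\]
So the ultimate has the same law, say $\Lambda$, in both models.

\subsection*{Step 3: censoring}
Choose a constant $c_2>0$ such that $f_c(y)=c_2e^{-\alpha_cy}$ is at most half the density $f_i$ of $Y$ in Model $i$, for $i=0,1$. This is possible because $\alpha+\delta\le\alpha_c$. Given $(Y,U)$, set $L=X$ with probability $f_c(Y)/f_i(Y)$, and otherwise set $L$ equal to the lower endpoint of the claims. Then (A) and (C) hold, so both models lie in $\mathcal P_n$ for large $B$.

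Let $P_i$ be the law of one observation. Its closed part is $f_c(y)\dd y$ times the kernel. By \eqref{step1}, the closed parts are at squared Hellinger distance $\lesssim\delta^\kappa e^{-\alpha_ct}$. The open part is $\Lambda-\Lambda_i$, where $\Lambda_i\le\Lambda/2$ is the $W$-marginal of the closed part. For $0\le x_0,x_1\le x/2$ we have $|\sqrt{x-x_0}-\sqrt{x-x_1}|\le|\sqrt{x_0}-\sqrt{x_1}|$. Hence the open parts contribute at most $H^2(\Lambda_0,\Lambda_1)$, which is at most the contribution of the closed parts. It follows that
\[
nH^2(P_0,P_1)\lesssim n\delta^\kappa e^{-\alpha_ct}=c_1^\kappa .
\]
The total variation distance between $P_0^n$ and $P_1^n$ is at most $(nH^2(P_0,P_1))^{1/2}$, which is below $1/3$ for small $c_1$. So every estimator errs by at least $\delta/2$ with probability at least $1/3$ in one of the two models. \qed

\medskip
The same construction proves the claim of Remark \ref{phases}. Let $\gamma_+<\alpha$ and $\alpha_c\ge\alpha+\nu$. Take $F_0=F_1$ exponential with rate $\alpha+\nu$, take $K_1=K$, and let $M$ be $d=1-\gamma_+/\alpha$ times the exponential law with rate $\alpha$. Then $\int e^{\gamma_+y}M(\mathrm dy)=1$. The table and Step 3 give $P_0=P_1$, while the tail indices are $\alpha+\nu$ and $\alpha$.

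\end{document}
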